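\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\tW}{\widetilde W}

\title{Neural Collapse in Extreme Multi-label Learning:\\ Logarithmic Dimension and a Sharp $1/d$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural collapse (NC) when the number of labels $K$ far exceeds the feature dimension $d$, in the unconstrained feature model with the pick-all-label loss and weight decay. The multi-label theory of Li, Li, Wang and Qu needs $d\ge K-1$ and balanced data. We show that $d\gg\log K$ suffices, not only at global minimizers but at every second-order stationary point. For sparse labels with bounded relative frequencies, every such point is within $O(\log^2K/d)$ of the infinite-dimensional optimum, whatever the label correlations. For weakly correlated labels, every such point collapses: features are asymptotically tag-wise sums of nearly orthogonal classifier vectors, and labels below an explicit frequency threshold undergo minority collapse. For balanced data we find the cost of finite dimension, $(c+o(1))\log^2K/d$ with an explicit $c$, throughout $\log K\ll d\ll K/\log K$. When also $d\gg\log^2K$, every second-order stationary point attains this optimal constant, and its classifier is asymptotically a tight frame. Multi-class learning is a special case.
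\end{abstract}

\tableofcontents

\section{Introduction}

Late in the training of a deep classifier, the last-layer features of each class concentrate at one point, and these points form a simplex equiangular tight frame (ETF) aligned with the classifier. This is neural collapse \cite{papyan}. Li, Li, Wang and Qu \cite{li} found its multi-label form: the feature of a sample with several tags is a scaled sum of the vectors of its tags. For balanced data, they proved that this geometry is globally optimal if $d\ge K-1$, and that there are no spurious local minima if $d>K$.

In large-scale tagging, retrieval and language modeling, however, $d$ is much smaller than $K$, and label frequencies are unequal. Both features are listed as open directions in \cite{li}. When $d\ll K$, a simplex does not fit in the feature space, and the problem is no longer equivalent to a convex one. The usual landscape proof also fails, because it needs a null vector of the classifier. We ask what geometry optimization finds in this regime, and how much the small dimension costs.

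\paragraph{Our contributions.} In this summary, the number of tags per sample, the largest relative label frequency and the normalized weight decay are held fixed.
\begin{itemize}[leftmargin=*]
\item \textbf{A nearly benign landscape in logarithmic dimension.} For arbitrarily correlated labels, every second-order stationary point is within $O(\log^2K/d)$ of the infinite-dimensional optimum, in both objective and predictions (Theorem~\ref{thm:land}).
\item \textbf{Multi-label NC for $d\gg\log K$, with imbalance.} For weakly correlated labels, every such point asymptotically has the tag-wise sum property, self-duality, nearly orthogonal classifiers with explicit norms, and minority collapse below an explicit threshold (Theorem~\ref{thm:nc}).
\item \textbf{A sharp $1/d$ law.} For balanced data we determine the excess objective, including its leading constant. For $d\gg\log^2K$, all local minima attain that constant. The thresholds $\log K$ for relative optimality and $\log^2K$ for absolute optimality are both necessary and sufficient (Theorem~\ref{thm:law}).
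\end{itemize}

\paragraph{Related works on multi-label learning.}
The pick-all-label (PAL) reduction is analyzed in \cite{menon}. Its soft-label version models next-token prediction, whose geometry is described in \cite{zhao} for $d\ge K$. Ma et al.\ \cite{ma} study global minimizers under label imbalance; we compare with their statement after Theorem~\ref{thm:nc}. For sparse label sets, good embeddings are known to \emph{exist} in logarithmic dimension \cite{bangachev,garg}. Our question is what holds at all local minima of the training objective.

\paragraph{Related works on neural collapse.}
The unconstrained feature model (UFM) comes from \cite{mixon,fang}. Its multi-class landscape is benign for $d>K$ \cite{zhu} and for $d=K$ \cite{shen}. Imbalance and minority collapse in large dimension are studied in \cite{fang,seli,hong}. For $d<K-1$, the works \cite{lu,jiang,alcala} describe global minimizers of multi-class problems with unit-norm vectors. They treat, respectively, fixed $d$ with $K\to\infty$, the zero-temperature limit, and the range $K\le2d$.

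\paragraph{Related works on low-rank landscapes and superposition.}
Testing the Hessian on a random projection of a high-rank solution is an idea of Mei, Misiakiewicz, Montanari and Oliveira \cite{mei}, who used it for semidefinite programs. The closest landscape result that we know is by Choi, Wang and Huang \cite{choi}. They derive negative curvature from a comparator in a weight-decayed softmax factorization, at width of order $\sqrt K$ in our notation. Liu, Liu and Gore \cite{liu} observed a $1/d$ loss law in toy models and language models, and explained it heuristically by overlaps between embeddings. Theorem~\ref{thm:law} proves a law of this form for the regularized cross-entropy UFM.

\paragraph{Basic notations.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The symbols $\E_i$ and $\E_k$ denote uniform averages over samples and labels. We write $A\ll B$ for $A/B\to0$. Throughout, $K\ge3$ and
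\[\beta:=\log K.\]

\paragraph{Paper organization.}
Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:concl} concludes. The Appendices contain the proofs.

\section{Problem Formulation}\label{sec:form}

\paragraph{Notations for the dataset.}
Sample $i\in[N]$ has a label vector $y_i\in[0,1]^K$ with multiplicity $m_i=\sum_ky_{ik}\in[1,M]$. For multi-label data, $y_i$ is the indicator of a tag set $S_i$. Only Theorem~\ref{thm:land} uses non-binary labels. Put
\[
\bar m=\E_im_i,\qquad \nu_k=\E_iy_{ik},\qquad \omega_k=K\nu_k/\bar m .
\]
The relative frequencies $\omega_k$ have mean one. Let $\kappa\ge1$ be an upper bound for them; no lower bound is assumed. As in \cite{li}, the data are \emph{balanced} if, for each $m$, all $m$-subsets of $[K]$ occur equally often. We then write $\pi_m$ for the fraction of samples of multiplicity $m$.

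\paragraph{The pick-all-label loss under UFM.}
Let $W$ have rows $w_k\in\R^d$, and let $H$ have columns $h_i\in\R^d$. The logits are $z_i=Wh_i$, and the predictions are $p_i=\operatorname{softmax}(z_i)$. As in \cite{jiang,zhao,ma}, we use no bias. The objective is
\[
-\E_i\sum_ky_{ik}\log p_{ik}+\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2 .
\]
Rescaling $(W,H)$ to $(sW,H/s)$ leaves a single penalty parameter.

\begin{definition}[Training objective]
With $a=2\sqrt{\lambda_W\lambda_HKN/\bar m}$, let
\begin{equation}\label{eq:f}
f(W,H)=-\E_i\sum_ky_{ik}\log p_{ik}+\frac a2\Big(\bar m\,\E_k|w_k|^2+\E_i|h_i|^2\Big).
\end{equation}
Its minimum in dimension $d$ is $f_d^\star$. A \emph{second-order stationary point} (SOSP) is a point at which the gradient vanishes and the Hessian is positive semidefinite.
\end{definition}

We assume $0<a<1$. For balanced data and $a\ge1$, the origin is optimal. The value $f_d^\star$ is nonincreasing in $d$. It is constant for $d\ge K$, since the features can be projected onto the row space of $W$. We write $f_\infty^\star=f_K^\star$.

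Every local minimum is an SOSP. Since $f$ is analytic and coercive, gradient flow converges, and the stable manifold argument of \cite{lee} shows that its limit is an SOSP for almost every initialization. Our theorems therefore describe these limits.

\begin{definition}[Weakly correlated labels]
Binary labels are \emph{$\delta$-weakly correlated}, where $0\le\delta\le1$, if
\begin{equation}\label{eq:weak}
\E_i\,y_iy_i^\top\preceq(1+\delta)\diag(\nu)+M\nu\nu^\top .
\end{equation}
\end{definition}

Every multi-class dataset satisfies \eqref{eq:weak} with $\delta=0$, and so does every balanced dataset. If each sample draws at most $M$ tags independently from a distribution with probabilities of order $1/K$, the matrix Chernoff bound gives $\delta=o(1)$ with high probability once $N\gg K\log K$. Thus most tag combinations may be absent.

\section{Main Results}\label{sec:main}

\subsection{The Landscape in Low Dimension}

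\begin{theorem}[\textbf{Nearly Benign Landscape}]\label{thm:land}
Let $p_i^\star$ be the predictions of a global minimizer in dimension $K$. For every dataset and every $d\ge1$, every SOSP in dimension $d$ satisfies
\[
\big(f(W,H)-f_\infty^\star\big)+\E_i\,m_i\,\KL(p_i\,\|\,p_i^\star)\ \le\ \frac{4\bar m\kappa^2M^2}{a^4}\cdot\frac{\log^2K}{d}.
\]
\end{theorem}

Both terms on the left are nonnegative. The bound does not involve the label correlations or the rank of the optimal logit matrix, which can be $K-1$.

\subsection{Multi-label Neural Collapse in Logarithmic Dimension}

Let $\bar h_k$ be the mean feature of the samples carrying tag $k$, or zero if there are none. Define
\[
t_k=\frac1{\max\{a,\sqrt{\omega_k}\}},\qquad \Theta=\bar m\,\E_k\min\{\omega_k,\,a\sqrt{\omega_k}\}.
\]

\begin{theorem}[\textbf{Extreme Multi-label NC}]\label{thm:nc}
Suppose that the labels are $\delta$-weakly correlated, and put
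\[
\eps=\delta+\frac{\log\log K}{\log K}+\frac{\log K}{d}.
\]
There is $C=C(a,M,\kappa)$ such that every SOSP satisfies $|f-\Theta\beta|\le C\eps\beta$ and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Variability collapse.} If $S_i=S_j$, then $h_i=h_j$.
\item \emph{Tag-wise sum property.} $\ \E_i\big|h_i-\sum_{k\in S_i}t_kw_k\big|^2\le C\eps\beta$.
\item \emph{Self-duality.} $\ \E_k|w_k-\omega_kt_k\bar h_k|^2\le C\eps\beta$.
\item \emph{Near-orthogonality.} $\ \E_k\E_l(w_k\cdot w_l)^2\le C\sqrt\eps\,\beta^2$.
\item \emph{Norms and minority collapse.}
\[
\E_k\Big[\,|\sqrt{\omega_k}-a|\cdot\Big|\frac{|w_k|^2}{\beta}-\sqrt{\omega_k}\,\one\{\omega_k>a^2\}\Big|\,\Big]\le C\sqrt\eps .
\]
\end{enumerate}
\end{theorem}

\paragraph{The errors are relative errors.}
Since $\E_k(\sqrt{\omega_k}-a)_+\sqrt{\omega_k}\ge1-a$, property (v) forces $\E_k|w_k|^2$ to be of order $\beta$ when $\eps$ is small. The same is true of $\E_i|h_i|^2$, by Lemma~\ref{lem:crit}. For balanced data and $d\gg\log K$, the theorem says that most classifier vectors have squared length close to $\log K$, most pairs are nearly orthogonal, and $h_i\approx\sum_{k\in S_i}w_k$. This is the multi-label ETF of \cite{li}, up to vanishing relative error, in exponentially smaller dimension.

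\paragraph{Imbalanced data.}
It was conjectured in \cite{li} that imbalance causes minority collapse but preserves the scaled-average relation between multi-label and single-label features. Theorem~\ref{thm:nc} proves an asymptotic form of both statements. The collapse threshold is $\omega_k=a^2$. Suppose also that every tag occurs, and that it occurs alone in at least a fraction $\gamma$ of its samples. Applying (ii) to these samples gives $\sum_k\nu_k|h_{\{k\}}-t_kw_k|^2\le C\eps\beta/\gamma$, and therefore
\[
\E_i\Big|h_i-\sum_{k\in S_i}h_{\{k\}}\Big|^2\le C'\eps\beta/\gamma .
\]
The exact formula stated in \cite{ma}, once written in terms of the $w_k$, gives all tags the same coefficient. It thus differs from (ii) when frequencies are unequal. Our frequency-dependent coefficients agree with the multi-class geometry of \cite{seli}.

\subsection{The Cost of Finite Dimension}

\begin{theorem}[\textbf{Sharp $1/d$ Law}]\label{thm:law}
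Fix $a$, $M$ and $\pi_1,\dots,\pi_M$. Let the data be balanced, let $K\to\infty$ with $d=d(K)$, and put
\[
\cE=\frac a2\Big(\sum_m\pi_mm^2\Big)\frac{\log^2K}{d}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\log K\ll d\ll K/\log K$, then $f_d^\star-f_\infty^\star=(1+o(1))\cE$.
\item If $\log^2K\ll d\ll K/\log K$, then uniformly over all SOSPs,
\[
f(W,H)-f_\infty^\star=(1+o(1))\cE,\qquad
\Big\|\frac{W^\top W}{K\log K}-\frac{I_d}{d}\Big\|_*\to0 .
\]
\item We have $f_d^\star/f_\infty^\star\to1$ if and only if $d\gg\log K$. We have $f_d^\star-f_\infty^\star\to0$ if and only if $d\gg\log^2K$.
\end{enumerate}
\end{theorem}

Part (b) is finer than Theorem~\ref{thm:land}. The difference between the best and worst local minima is negligible even compared with the vanishing cost $\cE$. Moreover, every local minimum spreads its classifier evenly over the $d$ dimensions. The tight-frame part of neural collapse therefore survives when $d\ll K$.

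\subsection{Proof Ideas and Comparison with the Case $d\ge K$}

The landscape proofs in \cite{zhu,li} perturb in an unused feature direction. We perturb in all directions at once, by a random projection of a high-dimensional solution, as in \cite{mei}. The curvature cost is only $\log^2K/d$, because an entropy argument bounds every individual feature and classifier vector at every critical point by $O(\sqrt{\log K})$.

For the geometry we use affine lower bounds on the loss, as in \cite{zhu,li}. To handle imbalance, we compare each tag only with a block of tags of similar frequency. The resulting bound is tight up to $O(\eps\log K)$, and its slack controls each collapse property.

The sharp law rests on two estimates of Welch type \cite{welch,sidelnikov}. Taking the $m$-th power of the softmax denominator produces a kernel on pairs of tag sets, which we symmetrize. This shows that the excess objective is at least $(1-o(1))\cE$. A second estimate shows that the KL term is also at least $(1-o(1))\cE$. On the other hand, a perturbation corrected to leave the logits of the true tags unchanged to first order bounds their \emph{sum} by $(2+o(1))\cE$. Both lower bounds must then be tight.

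\section{Conclusion}\label{sec:concl}

In the UFM, multi-label neural collapse holds approximately at all local minima once the dimension is large compared with $\log K$. For balanced data, the remaining cost of dimension follows an explicit $1/d$ law.

\paragraph{Limitations and open directions.}
Our geometric statements are averages over samples and labels, not worst-case bounds. The constants depend on $a$, $M$ and $\kappa$, so the results do not give logarithmic dimension under Zipf's law, where $\kappa$ grows almost linearly in $K$. The sharp law concerns the regularized objective with balanced data. For $\log K\ll d\lesssim\log^2K$, we know the constant at global minimizers but only the order at other SOSPs. Finally, the necessity in Theorem~\ref{thm:law}(c) concerns the objective, and we do not determine the geometry for $d=O(\log K)$.

\begin{thebibliography}{99}\small
\bibitem{alcala} J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
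\bibitem{bangachev} K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem{choi} Y. M. Choi, F. Wang, R. Huang. Training dynamics of large state-transition models. arXiv:2611.30005, 2026.
\bibitem{fang} C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 2021.
\bibitem{garg} N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
\bibitem{hong} W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.
\bibitem{jiang} J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.
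\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\bibitem{li} P. Li, X. Li, Y. Wang, Q. Qu. Neural collapse in multi-label learning with pick-all-label loss. arXiv:2310.15903, 2023.
\bibitem{liu} Y. Liu, Z. Liu, J. Gore. Superposition yields robust neural scaling. \emph{NeurIPS}, 2025.
\bibitem{lu} J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{ma} X. Ma, Y. Yang, S. Li, X. Hui. How label imbalance shapes geometry: A general spectral analysis of multi-label neural collapse. arXiv:2605.01897, 2026.
\bibitem{mei} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
\bibitem{menon} A. K. Menon, A. S. Rawat, S. Reddi, S. Kumar. Multilabel reductions: what is my loss optimising? \emph{NeurIPS}, 2019.
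\bibitem{mixon} D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{papyan} V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{shen} Y. Shen, S. Gu. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.
\bibitem{sidelnikov} V. M. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. \emph{Math. USSR-Sb.}, 1974.
\bibitem{seli} C. Thrampoulidis, G. R. Kini, V. Vakilian, T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. \emph{NeurIPS}, 2022.
\bibitem{welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inf. Theory}, 1974.
\bibitem{zhao} Y. Zhao, T. Behnia, V. Vakilian, C. Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. arXiv:2408.15417, 2024.
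\bibitem{zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section*{Organization of Appendices}
Appendices~\ref{app:land}, \ref{app:nc} and \ref{app:law} prove Theorems~\ref{thm:land}, \ref{thm:nc} and \ref{thm:law}. Constants $C$ may change from line to line. They depend only on $a,M,\kappa$, and in Appendix~\ref{app:law} also on $\pi$.

\section{Nonconvex Landscape Analysis}\label{app:land}

\subsection{Additional notations}
Fix a critical point $U=(W,H)$. Put $L_i=\log\sum_ke^{z_{ik}}$ and $g_i=y_i-m_ip_i$. The loss of sample $i$ is $m_iL_i-y_i\cdot z_i$, and stationarity reads
\begin{equation}\label{eq:stat}
a\,h_i=\sum_kg_{ik}w_k,\qquad \frac{a\bar m}{K}\,w_k=\E_i\,g_{ik}h_i .
\end{equation}
For $U'=(W',H')$ of any feature dimension, define
\[
Q(U')=a\big(\bar m\E_k|w_k'|^2+\E_i|h_i'|^2\big)-2\E_i\sum_kg_{ik}\,w_k'\cdot h_i',
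\]
where $g$ is always evaluated at $U$. By \eqref{eq:stat}, $Q(U)=0$. Since $L_i'-L_i-p_i\cdot(z_i'-z_i)=\KL(p_i\|p_i')$, we have the identity
\begin{equation}\label{eq:id}
f(U)-f(U')+\E_i\,m_i\KL(p_i\|p_i')=-\tfrac12Q(U').
\end{equation}
If $U$ is an SOSP, differentiating twice in a direction $\dot U=(\dot W,\dot H)$ gives
\begin{equation}\label{eq:hess}
-Q(\dot U)\le\E_i\,m_i\operatorname{Var}_{k\sim p_i}(\dot z_{ik})\le\E_i\,m_i\sum_kp_{ik}\dot z_{ik}^2,
\qquad \dot z_{ik}=\dot w_k\cdot h_i+w_k\cdot\dot h_i .
\end{equation}

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:land}]
Let $U^\star$ be a minimizer in dimension $K$. Let $R\in\R^{d\times K}$ have independent $\mathcal N(0,1/d)$ entries, and take $\dot w_k=Rw_k^\star$ and $\dot h_i=Rh_i^\star$. Then $\E_RQ(\dot U)=Q(U^\star)$. Lemma~\ref{lem:crit} below applies to both $U$ and $U^\star$, so
\[
\E_R\dot z_{ik}^2\le\frac2d\big(|w_k^\star|^2|h_i|^2+|w_k|^2|h_i^\star|^2\big)\le\frac{8\kappa^2M^2\beta^2}{a^4d}.
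\]
Average \eqref{eq:hess} over $R$ and apply \eqref{eq:id} with $U'=U^\star$.
\end{proof}

\begin{lemma}\label{lem:crit}
At every critical point, in every dimension,
\[
\sum_kw_k=0,\qquad L_i\ge\beta,\qquad \E_ih_ih_i^\top=\bar m\,\E_kw_kw_k^\top,
\]
\[
|h_i|^2\le M\beta/a,\qquad |w_k|^2\le2\kappa^2M\beta/a^3 .
\]
Samples with equal labels have equal features.
\end{lemma}
\begin{proof}
The entries of $g_i$ sum to zero, so \eqref{eq:stat} gives $\sum_kw_k=0$. Thus each $z_i$ has mean zero, and $L_i\ge\beta$ by Jensen's inequality. By \eqref{eq:stat}, both sides of the matrix identity equal $a^{-1}\E_i\sum_kg_{ik}w_kh_i^\top$.

Since $z_{ik}=\log p_{ik}+L_i$ and the entropy of $p_i$ is at most $\beta$,
\[
a|h_i|^2=g_i\cdot z_i=\sum_ky_{ik}\log p_{ik}-m_i\sum_kp_{ik}\log p_{ik}\le M\beta .
\]
Next, $p_{ik}z_{ik}\ge p_{ik}\log(Kp_{ik})\ge-1/(eK)$. Taking the inner product of the second equation in \eqref{eq:stat} with $w_k$ gives
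\[
a|w_k|^2\le\kappa|w_k|\sqrt{M\beta/a}+1/e .
\]
Hence $|w_k|^2\le\kappa^2M\beta/a^3+2/(ea)\le2\kappa^2M\beta/a^3$. Finally, for fixed $W$, each $h_i$ minimizes a strictly convex function determined by $y_i$.
\end{proof}

\section{Geometry of Stationary Points}\label{app:nc}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Property (i) is part of Lemma~\ref{lem:crit}. Put $\theta_k=at_k\in[a/\sqrt\kappa,1]$, so that $\Theta=\sum_k\nu_k\theta_k$. Call $k$ \emph{frequent} if $\omega_k>a^2$. All other labels have $\theta_k=1$.

\emph{Step 1: an upper bound.} In dimension $K$, take $w_k'=\sqrt\beta\,\omega_k^{1/4}e_k$ for frequent $k$, and $w_k'=0$ otherwise. Take $h_i'=\sqrt\beta\sum\omega_k^{-1/4}e_k$, where the sum is over frequent $k\in S_i$. The logits equal $\beta$ at these tags and zero elsewhere, so $L_i'\le\beta+\log(M+1)$. Each frequent label contributes $\beta\nu_k\theta_k$ to the penalty. The loss is at most $\bar m\log(M+1)$ plus $\beta\nu_k$ for each remaining label. Thus $f_\infty^\star\le\Theta\beta+C$, and Theorem~\ref{thm:land} gives
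\begin{equation}\label{eq:up}
f(U)\le\Theta\beta+C\eps\beta .
\end{equation}
If $\eps>1$, all the claims follow from \eqref{eq:up}, $f\ge0$ and Lemma~\ref{lem:crit}. We assume $\eps\le1$ from now on.

\emph{Step 2: a decomposition of the objective.} Sort the labels by frequency. Split them into $n=\lceil\beta\rceil$ consecutive blocks with sizes in $[K/(2n),2K/n]$. Let $\bar w_k$ be the mean classifier vector in the block of $k$. Put
\[
\tilde w_k=w_k-\bar w_k,\qquad \tilde x_i=\sum_{k\in S_i}t_k\tilde w_k,\qquad \beta'=\log\frac K{2n},
\]
\[
A_1=\E_i\sum_{k\in S_i}(1-\theta_k)(L_i-z_{ik}),\qquad
A_2=\E_i\sum_{k\in S_i}\theta_k(L_i-\bar w_k\cdot h_i-\beta').
\]
Clearly $A_1\ge0$. Jensen's inequality within each block gives $A_2\ge0$. Completing the square yields
\begin{equation}\label{eq:dec}
f(U)=\Theta\beta'+A_1+A_2+\frac a2\Big(\E_i|h_i-\tilde x_i|^2+\bar m\E_k|\bar w_k|^2+\bar m\E_k|\tilde w_k|^2-\E_i|\tilde x_i|^2\Big).
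\end{equation}
Let $\tW$ have rows $\tilde w_k$, and define
\[
\Gamma=\frac K{\bar m}\diag(t)\,\E_i[y_iy_i^\top]\diag(t),\qquad
s_k=\sqrt{\frac{M\bar m}K}\,\omega_kt_k,\qquad B=(1+\delta)I+ss^\top-\Gamma .
\]
By \eqref{eq:weak},
\begin{equation}\label{eq:B}
0\preceq\diag\big((1-\omega_k/a^2)_+\big)\preceq B\preceq CI .
\end{equation}
The number $\omega_kt_k\in[0,\sqrt\kappa]$ is a nondecreasing function of $\omega_k$. Hence the oscillations of $s$ within the blocks sum to at most $C/\sqrt K$. The vector $\bar s$ of block means therefore satisfies $|s-\bar s|^2\le C/n$. Since $\tW^\top\bar s=0$ and $\|\tW\|_F^2\le CK\beta$, we get $|\tW^\top s|^2\le CK$. It follows that
\[
\bar m\E_k|\tilde w_k|^2-\E_i|\tilde x_i|^2
=\frac{\bar m}K\tr\big(\tW^\top(I-\Gamma)\tW\big)
\ge\frac{\bar m}K\tr(\tW^\top B\tW)-C\eps\beta .
\]
Also $\beta-\beta'=\log(2n)\le C\eps\beta$. Comparing \eqref{eq:dec} with \eqref{eq:up} now proves $|f-\Theta\beta|\le C\eps\beta$ and
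\begin{equation}\label{eq:slack}
A_1+A_2+\E_i|h_i-\tilde x_i|^2+\E_k|\bar w_k|^2+\frac1K\tr(\tW^\top B\tW)\le C\eps\beta .
\end{equation}

\emph{Step 3: properties (ii) and (iii).} We have $\E_i|\sum_{k\in S_i}t_k\bar w_k|^2\le C\E_k|\bar w_k|^2$, so (ii) follows from \eqref{eq:slack}.

Consider the linear map taking features $(h_i)$ to the vectors
\[
\mu_k=(K/\bar m)\,t_k\,\E_i[y_{ik}h_i]=\omega_kt_k\bar h_k .
\]
Jensen's inequality and $\omega_kt_k^2\le1$ give $\E_k|\mu_k|^2\le M\E_i|h_i|^2$. The map sends $(\tilde x_i)$ to the rows of $\Gamma\tW$. Moreover,
\[
\|\Gamma\tW-\tW\|_F^2=\|\delta\tW+ss^\top\tW-B\tW\|_F^2\le CK\eps\beta
\]
by \eqref{eq:B} and \eqref{eq:slack}. Combining this with the bounds on $h_i-\tilde x_i$ and $\bar w_k$ in \eqref{eq:slack} proves (iii).

\emph{Step 4: properties (iv) and (v).} Lemma~\ref{lem:crit} and \eqref{eq:slack} give $\E_i\sum_{k\in S_i}|\bar w_k\cdot h_i|\le C\sqrt\eps\beta$. Since $\theta_k\ge a/\sqrt\kappa$ and $L_i\ge\beta\ge\beta'$, the bound on $A_2$ implies
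\begin{equation}\label{eq:L}
\E_i|L_i-\beta|\le C\sqrt\eps\,\beta .
\end{equation}
The logits have mean zero, so
\[
\E_k|z_{ik}|=2\E_k(z_{ik})_+\le2\log(1+\E_ke^{z_{ik}})\le2(\log2+L_i-\beta).
\]
Since $|z_{ik}|\le C\beta$, we obtain $\E_i\E_kz_{ik}^2\le C\sqrt\eps\beta^2$. By the matrix identity in Lemma~\ref{lem:crit}, the left side equals $\bar m\E_k\E_l(w_k\cdot w_l)^2$. This proves (iv).

For frequent $k$,
\[
(\sqrt{\omega_k}-a)\,|w_k\cdot\mu_k-\beta\sqrt{\omega_k}|=\omega_k(1-\theta_k)\,|w_k\cdot\bar h_k-\beta| .
\]
The average of the right side over all $k$ is at most $(A_1+M\E_i|L_i-\beta|)/\bar m\le C\sqrt\eps\beta$. Also $\E_k\big||w_k|^2-w_k\cdot\mu_k\big|\le C\sqrt\eps\beta$ by (iii). This bounds the contribution of the frequent labels to (v). For the other labels, $a-\sqrt{\omega_k}\le1-\omega_k/a^2$, so \eqref{eq:B} and \eqref{eq:slack} bound their contribution by $C\eps$.
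\end{proof}

\section{The Sharp Law}\label{app:law}

\subsection{Additional notations and a reference solution}
The data are now balanced, and $m$ ranges over the multiplicities with $\pi_m>0$. We index samples by their tag sets $S$. We write $\E_S$ for the average over the data, and $\E_m$ for the average over independent uniform $m$-subsets $S,S'$. Put
\[
\sigma^2=\beta^2/d,\qquad\text{so that}\qquad \cE=\tfrac a2\sigma^2\textstyle\sum_m\pi_mm^2 .
\]

Let $\ell_m(z)=\log(m+(K-m)e^{-z})$. This function is convex and $1$-Lipschitz. Let $(\beta_m)$ minimize the coercive function
\[
\sum_m\pi_mm\,\ell_m(\beta_m)+a\bar m\rho,\qquad \rho=\Big(\sum_m\pi_mm\beta_m^2/\bar m\Big)^{1/2},
\]
and call the minimum $F$. The value at the origin is $\bar m\beta$, and the value at $(\beta,\dots,\beta)$ is $a\bar m\beta+O(1)$. So $\rho>0$ for large $K$. With $c_m=\beta_m/\rho$, stationarity gives
\begin{equation}\label{eq:ref}
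q_m:=-\ell_m'(\beta_m)=ac_m,\qquad \sum_m\pi_mmc_m^2=\bar m,\qquad
F=\sum_m\pi_mm\big(\ell_m(\beta_m)+q_m\beta_m\big).
\end{equation}
The function $-\ell_m'$ is positive and decreasing, and it equals $a$ at $\beta+O(1)$. Thus $c_m\le1$ implies $\beta-C\le\beta_m\le\rho$, and $c_m\ge1$ implies $\rho\le\beta_m\le\beta+C$. Each case occurs for some $m$, by \eqref{eq:ref}. Hence
\[
\rho=\beta+O(1),\quad \beta_m=\beta+O(1),\quad c_m\to1,\quad q_m\to a,\quad F=a\bar m\beta+O(1).
\]
Define $U^\circ$ in dimension $K$ by $w_k^\circ=\sqrt\rho\,e_k$ and $h_S^\circ=c_m\sqrt\rho\sum_{k\in S}e_k$, where $m=|S|$. Then $f(U^\circ)=F$. Its prediction $p_S^\circ$ is uniform on $S$ and uniform off $S$, and has total mass $q_m$ off $S$.

For a critical point $U$, let $W_S$ consist of the rows of $W$ indexed by $S$, and define
\[
x_S=\sum_{k\in S}w_k,\quad u_S=\frac{h_S+c_mx_S}{2\sqrt{c_m}},\quad v_S=\frac{h_S-c_mx_S}{2\sqrt{c_m}},\quad
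\Lambda_S=\log\Big(\frac1{K-m}\sum_{l\notin S}e^{z_{Sl}}\Big).
\]
These vectors have squared norm at most $C\beta$. Jensen's inequality and $\sum_kw_k=0$ give
\begin{equation}\label{eq:Lam}
\Lambda_S\ge-\frac{h_S\cdot x_S}{K-m}\ge-C\beta/K .
\end{equation}
For sets of equal size,
\begin{equation}\label{eq:sym}
\tfrac12(h_S\cdot x_{S'}+h_{S'}\cdot x_S)=u_S\cdot u_{S'}-v_S\cdot v_{S'} .
\end{equation}

Along any sequence of SOSPs with $d\gg\beta$, Theorem~\ref{thm:nc} applies with $\omega_k=t_k=1$ and $\eps\to0$. So if $S$ is a uniform $m$-subset and $l$ is uniform outside $S$, then in probability
\begin{equation}\label{eq:prob}
\begin{gathered}
W_SW_S^\top/\beta\to I_m,\qquad W_Sw_l/\beta\to0,\qquad |w_l|^2/\beta\to1,\\
|u_S-x_S|^2/\beta\to0,\qquad |h_S|^2/\beta\to m,\qquad |u_S|^2/\beta\to m .
\end{gathered}
\end{equation}
All these quantities are uniformly bounded, by Lemma~\ref{lem:crit}.

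\subsection{Proofs}
We first deduce the theorem from the lemmas that follow it.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Lemma~\ref{lem:basic} gives $f_\infty^\star=F+O(\beta/K)$. In parts (a) and (b) this error is $o(\cE)$.

For (a), a global minimizer is an SOSP, so Lemma~\ref{lem:lower} gives the lower bound. Lemma~\ref{lem:upper} gives the upper bound.

For (b), take any sequence of SOSPs and put $D=\E_S\,m\,\KL(p_S\|p_S^\circ)$. The proof of Theorem~\ref{thm:land}, with $U^\circ$ in place of $U^\star$, gives $f(U)-F+D\le C\sigma^2$. By Lemma~\ref{lem:basic} and \eqref{eq:Lam},
\begin{equation}\label{eq:crude}
D+\E_S\big(|v_S|^2+|\Lambda_S|\big)\le C\sigma^2\to0,\qquad \E_S\|p_S-p_S^\circ\|_1\to0 .
\end{equation}
The second statement follows from the first by Pinsker's inequality. Now \eqref{eq:id} and Lemma~\ref{lem:curv} give
\[
f(U)-F+D\le(2+o(1))\cE .
\]
Lemma~\ref{lem:lower} gives $f(U)-F\ge(1-o(1))\cE$. With the matrices $\Sigma_m$ of Lemma~\ref{lem:kl},
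\[
D\ge(1-o(1))\cE+\Big(\frac a2-o(1)\Big)\sum_m\pi_m\Big\|\Sigma_m-\frac{\tr\Sigma_m}dI\Big\|_F^2 .
\]
Therefore $f(U)-F=(1+o(1))\cE$, and each Frobenius norm in the sum is $o(\sigma)$. The corresponding nuclear norm is $o(\sigma\sqrt d)=o(\beta)$. By \eqref{eq:prob}, $\|\Sigma_m-\E_mx_Sx_S^\top\|_*=o(\beta)$. Since $\sum_kw_k=0$,
\begin{equation}\label{eq:cov}
\E_m\,x_Sx_S^\top=\frac{m(K-m)}{K-1}\,\E_kw_kw_k^\top .
\end{equation}
Together with $\tr\Sigma_m=(1+o(1))m\beta$, this proves the tight-frame claim.

For (c), both ``if'' statements follow from Theorem~\ref{thm:land} and $f_\infty^\star\sim a\bar m\beta$. For the converses we use monotonicity in $d$. If $d\le C\beta^2$ along a subsequence, part (a) in dimension $\lceil C\beta^2\rceil$ bounds $f_d^\star-f_\infty^\star$ away from zero. Suppose finally that, along a subsequence, $d\le C\beta$ and $f_d^\star-f_\infty^\star=\eta\beta$ with $\eta\to0$. Part (a), applied in the larger dimension $\lceil\beta\min\{\eta^{-1/2},\beta\}\rceil$, gives $\eta\ge C^{-1}\max\{\sqrt\eta,1/\beta\}$. This is impossible.
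\end{proof}

\begin{lemma}\label{lem:basic}
Every critical point, in any dimension, satisfies
\[
f(U)-F\ge\E_S\,q_m\big(2|v_S|^2+m\Lambda_S\big).
\]
Consequently $F-C\beta/K\le f_\infty^\star\le F$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality to the logits in $S$, and then use the convexity of $\ell_m$. The loss of $S$ is at least
\[
m\ell_m\Big(\frac{h_S\cdot x_S}m-\Lambda_S\Big)\ge m\big(\ell_m(\beta_m)+q_m\beta_m\big)-q_m\big(|u_S|^2-|v_S|^2-m\Lambda_S\big).
\]
By \eqref{eq:ref} and the identity \eqref{eq:cov}, $\bar m\E_k|w_k|^2\ge\E_Sc_m^2|x_S|^2$. So the penalty is at least $\E_Sq_m(|u_S|^2+|v_S|^2)$. Adding the two bounds proves the first claim. For the second, apply it to a minimizer in dimension $K$, and use \eqref{eq:Lam} and $f(U^\circ)=F$.
\end{proof}

The next lemma is the weighted Welch--Sidelnikov inequality \cite{welch,sidelnikov}.

\begin{lemma}\label{lem:welch}
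Let $(\phi,u)$ and $(\phi',u')$ be independent copies of a bounded random element of $[0,\infty)\times\R^d$. For every integer $j\ge0$,
\[
\E\,\phi\phi'(u\cdot u')^j\ge0,\qquad
\frac{\E\,\phi\phi'(u\cdot u')^{2j}}{(2j)!}\ge\frac{(\E\,\phi|u|^{2j})^2}{j!\,(2d+4j)^j}.
\]
\end{lemma}
\begin{proof}
The first expectation equals $\|\E\phi u^{\otimes j}\|^2$. Let $\vartheta$ be uniform on the unit sphere, and put
\[
\gamma=\E\vartheta_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)} .
\]
The tensor $\E\vartheta^{\otimes2j}$ has squared norm $\gamma$. Its inner product with $\E\phi u^{\otimes2j}$ is $\gamma\E\phi|u|^{2j}$. By Cauchy--Schwarz, $\|\E\phi u^{\otimes2j}\|^2\ge\gamma(\E\phi|u|^{2j})^2$, which implies the second claim.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\beta\ll d\ll K/\beta$, every sequence of SOSPs satisfies $f(U)-F\ge(1-o(1))\cE$.
\end{lemma}
\begin{proof}
Fix $m$, and put
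\[
\tau_S=|v_S|^2+m\Lambda_S,\qquad \bar\tau=\E_m\tau_S,\qquad \phi_S=e^{-\tau_S/2},\qquad \lambda=m^2\sigma^2/2=o(\beta).
\]
By Lemma~\ref{lem:basic}, it suffices to prove $\bar\tau\ge(1-o(1))\lambda$. By \eqref{eq:Lam}, $\tau_S\ge-C\beta/K$, so $\phi_S\le2$ for large $K$.

Given $S$, let $S'$ be uniform among the $m$-subsets disjoint from $S$. Maclaurin's inequality gives
\[
\E_{S'}e^{h_S\cdot x_{S'}}=\E_{S'}\prod_{l\in S'}e^{z_{Sl}}\le e^{m\Lambda_S}.
\]
Thus the mean of $\exp(h_S\cdot x_{S'}-m\Lambda_S)$ over disjoint pairs is at most one. Pair $(S,S')$ with $(S',S)$ and apply the AM--GM inequality. By \eqref{eq:sym} and $2v_S\cdot v_{S'}\le|v_S|^2+|v_{S'}|^2$,
\[
\E_m\big[\phi_S\phi_{S'}e^{u_S\cdot u_{S'}}\one\{S\cap S'=\emptyset\}\big]\le1 .
\]

Let $1\le J=o(\beta)$, and let $P$ be the Taylor polynomial of the exponential of odd degree $2J+1$. Then $P(y)\le e^y$ for all real $y$. Intersecting pairs have probability at most $m^2/K$, and $|u_S\cdot u_{S'}|\le C\beta$. Using $\sum_{j\le n}b^j/j!\le(eb/n)^n$ for $1\le n\le b$, we obtain
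\[
\E_m\,\phi_S\phi_{S'}P(u_S\cdot u_{S'})\le1+r,\qquad r=\frac CK\Big(\frac{C\beta}{2J+1}\Big)^{2J+1}=K^{-1+o(1)} .
\]
By \eqref{eq:prob}, there is a family $\cG$ of $m$-subsets, of probability $1-o(1)$, on which $|u_S|^2\ge(1-o(1))m\beta$ uniformly. Since $J=o(d)$, Lemma~\ref{lem:welch} gives, for some $\lambda'=(1-o(1))\lambda$,
\begin{equation}\label{eq:key}
(\E_m\phi_S)^2+(\E_m\phi_S\one_\cG)^2\sum_{j=1}^J\frac{(\lambda')^j}{j!}\le1+r .
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jen}
(\E_m\phi_S)^2\ge e^{-\bar\tau},\qquad
(\E_m\phi_S\one_\cG)^2\ge\Pr(\cG)^2\exp\Big(-\frac{\bar\tau+C\beta/K}{\Pr(\cG)}\Big).
\end{equation}
Passing to subsequences, it is enough to treat two cases.

If $\lambda\to0$, take $J=1$. Then $r=O(\beta^3/K)=o(\lambda)$, because $d\ll K/\beta$. We may assume $\bar\tau\le\lambda$. Equations \eqref{eq:key} and \eqref{eq:jen} give $1-\bar\tau+(1-o(1))\lambda\le1+o(\lambda)$, as required.

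If $\lambda$ is bounded away from zero, take $J=\lceil\sqrt{\lambda\beta}\rceil$. Then $\lambda\ll J\ll\beta$. Markov's inequality for the Poisson distribution gives $\sum_{j=0}^J(\lambda')^j/j!=(1-o(1))e^{\lambda'}$. So \eqref{eq:key} implies $(\E_m\phi_S\one_\cG)^2e^{\lambda'}\le1+o(1)$. Taking logarithms and using \eqref{eq:jen} gives $\bar\tau\ge(1-o(1))\lambda$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $d\gg\beta$, then $f_d^\star\le F+(1+o(1))\cE$.
\end{lemma}
\begin{proof}
Draw the $w_k$ independently from $\mathcal N(0,(\rho/d)I_d)$. Put $b_m=\beta_m+m\sigma^2/2=(1+o(1))\beta$, and let
\[
h_S=b_mW_S^\top(W_SW_S^\top)^{-1}\one .
\]
All logits in $S$ then equal $b_m$. The reciprocal of a diagonal entry of $(W_SW_S^\top)^{-1}$ is the squared distance from one row to the span of the others. By rotation invariance in $\R^m$, it follows that
\[
|h_S|^2=\frac{mb_m^2}{\rho}\cdot\frac d{X},\qquad X\sim\chi^2_{d-m+1}.
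\]
Here $\E[d/X]=1+O(1/d)$ and $\E|d/X-1|\to0$. The expected penalty is therefore
\[
\frac a2\Big(\bar m\rho+\sum_m\pi_m\frac{mb_m^2}\rho\Big)+O(\beta/d)=a\bar m\rho+\cE+o(\sigma^2).
\]
Given $W_S$, each logit outside $S$ is a centered Gaussian of variance $\rho|h_S|^2/d=mb_m^2/X$. By Jensen's inequality and the Lipschitz bound on $\ell_m$, the expected loss of $S$ is at most
\[
m\,\E\,\ell_m\Big(b_m-\frac{mb_m^2}{2X}\Big)=m\ell_m(\beta_m)+o(\sigma^2).
\]
The expected objective is thus at most $F+\cE+o(\sigma^2)$.
\end{proof}

In the last two lemmas, $U$ runs through a sequence of SOSPs with $\beta^2\ll d\ll K/\beta$. In particular, \eqref{eq:prob} and \eqref{eq:crude} hold.

\begin{lemma}\label{lem:curv}
We have $-Q(U^\circ)\le(4+o(1))\cE$.
\end{lemma}
\begin{proof}
Draw the $\xi_k$ independently from $\mathcal N(0,(\rho/d)I_d)$. Put
\[
\xi_S=\sum_{k\in S}\xi_k,\qquad \eta_{Sk}=\xi_k\cdot h_S+c_mw_k\cdot\xi_S\quad(k\in[K]).
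\]
Then $\E_\xi\eta_{Sk}^2\le C\sigma^2$. Call $S$ \emph{regular} if $W_SW_S^\top\succeq(\beta/2)I$. By \eqref{eq:prob}, regular sets have probability $1-o(1)$. Let $\zeta_S=-(W_SW_S^\top)^{-1}(\eta_{Sk})_{k\in S}$ for regular $S$, and let $\zeta_S=0$ otherwise. Then $\E_\xi|\zeta_S|^2\le C/d$. We use the direction
\[
\dot w_k=\xi_k,\qquad \dot h_S=c_m\xi_S+r_S,\qquad r_S=W_S^\top\zeta_S .
\]

Without the corrections $r_S$, the expectation of $Q$ would be $Q(U^\circ)$. The corrections add
\[
\E_S\Big[a|r_S|^2+2\zeta_S\cdot W_S\Big(ac_m\xi_S-\sum_lg_{Sl}\xi_l\Big)\Big].
\]
Since $|g_S|\le2M$, the vector in parentheses is a centered Gaussian with covariance at most $(C\beta/d)I$. Its image under $W_S$ has second moment at most $C\sigma^2$. Both terms therefore have expectation $O(\beta/d)$, and
\[
\E_\xi Q(\dot U)=Q(U^\circ)+o(\sigma^2).
\]

Next, $\dot z_{Sl}=\eta_{Sl}+w_l\cdot r_S$. The numbers $V_{Sl}=\sigma^{-2}\E_\xi\dot z_{Sl}^2$ are uniformly bounded. They vanish when $S$ is regular and $l\in S$. For $l\notin S$, the vectors $\xi_l$ and $\xi_S$ are independent, and we have
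\[
\E_\xi\eta_{Sl}^2=\frac\rho d\big(|h_S|^2+mc_m^2|w_l|^2\big),\qquad
\E_\xi(w_l\cdot r_S)^2\le\frac Cd|W_Sw_l|^2 .
\]
By \eqref{eq:prob}, $V_{Sl}\to2m$ in probability when $l$ is uniform outside $S$. By boundedness and \eqref{eq:crude}, we may replace $p_S$ by $p_S^\circ$ at a cost of $o(1)$. This gives
\[
\E_S\,m\sum_lp_{Sl}V_{Sl}=2\sum_m\pi_mm^2q_m+o(1).
\]
Averaging \eqref{eq:hess} over $\xi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:kl}
There are families $\cG_m$ of $m$-subsets, of probability $1-o(1)$, such that the matrices $\Sigma_m=\E_m[\one_{\cG_m}u_Su_S^\top]$ satisfy $\tr\Sigma_m=(1+o(1))m\beta$ and
\[
D\ge(1-o(1))\cE+\Big(\frac a2-o(1)\Big)\sum_m\pi_m\Big\|\Sigma_m-\frac{\tr\Sigma_m}dI\Big\|_F^2 .
\]
\end{lemma}
\begin{proof}
Put $\psi(y)=ye^y-e^y+1\ge0$ and $\psi_3(y)=y^2/2+y^3/3$. We first show that
\begin{equation}\label{eq:elem}
\psi(y)+\psi(y')\ge2\psi_3\Big(\frac{y+y'}2\Big)\qquad\text{for all }y,y'\in\R .
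\end{equation}
The derivative of $\psi-\psi_3$ is $y(e^y-1-y)$, so $\psi\ge\psi_3$. Write $y=t-s$ and $y'=t+s$, where we may take $s\ge0$.
\begin{itemize}[leftmargin=*]
\item If $t\ge-1/2$, use $\psi_3(y)+\psi_3(y')=2\psi_3(t)+s^2(1+2t)$.
\item If $t<-1/2$ and $y\le-3/2$, then $\psi(y)\ge\psi(-3/2)>1/3\ge2\psi_3(t)$.
\item Otherwise, let $T(x)=-x/4-1/24$, so that $\psi_3(x)-T(x)=(x+1/2)^3/3$. Then $\psi\ge T$ on $[-1/2,\infty)$. This extends to $[-3/2,-1/2]$, because $\psi'(x)=xe^x\le-1/4$ there. Hence $\psi(y)+\psi(y')\ge2T(t)\ge2\psi_3(t)$.
\end{itemize}

Fix $m$, and let $q_S=\sum_{l\notin S}p_{Sl}$. By \eqref{eq:crude} and Markov's inequality, there is a family $\cG_m$ of probability $1-o(1)$ on which, uniformly,
\[
|v_S|^2+|\Lambda_S|\le\sigma^{3/2},\qquad q_S\ge a-o(1).
\]
The trace claim follows from \eqref{eq:prob}.

Let $\hat p_S$ be $p_S$ conditioned on the complement of $S$. Its density with respect to the uniform law on that complement is $e^{z_{Sl}-\Lambda_S}$. By the chain rule and the additivity of KL divergence under products,
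\[
m\,\KL(p_S\|p_S^\circ)\ge q_S\,m\,\KL(\hat p_S\|\mathrm{unif})
=q_S\,\E\,\psi\Big(\sum_{j=1}^mz_{Sl_j}-m\Lambda_S\Big),
\]
where $l_1,\dots,l_m$ are independent and uniform outside $S$. These labels are distinct with probability $1-O(1/K)$. Put $Y_{SS'}=h_S\cdot x_{S'}-m\Lambda_S$, and let $A$ be the event that $S$ and $S'$ are disjoint members of $\cG_m$. Since $\psi\ge0$,
\[
\E_m\,m\,\KL(p_S\|p_S^\circ)\ge(a-o(1))\,\E_m[\psi(Y_{SS'})\one_A].
\]
The event $A$ is symmetric in $S$ and $S'$. On $A$, equation \eqref{eq:sym} gives $(Y_{SS'}+Y_{S'S})/2=u_S\cdot u_{S'}-b$ with $|b|\le C\sigma^{3/2}$. For such $b$ and all real $y$, expanding the cubic gives
\[
\psi_3(y-b)\ge\psi_3(y)-C\sqrt\sigma\,(y^2+\sigma^2).
\]
Apply \eqref{eq:elem} and this bound, and then restore the intersecting pairs at a cost of $O(\beta^3/K)=o(\sigma^2)$. With $\phi=\one_{\cG_m}$, we obtain
\[
\E_m[\psi(Y_{SS'})\one_A]\ge\E_m\,\phi_S\phi_{S'}\Big[\big(\tfrac12-o(1)\big)(u_S\cdot u_{S'})^2+\tfrac13(u_S\cdot u_{S'})^3\Big]-o(\sigma^2).
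\]
The cubic term has nonnegative mean by Lemma~\ref{lem:welch}. For the quadratic term,
\[
\E_m\,\phi_S\phi_{S'}(u_S\cdot u_{S'})^2=\|\Sigma_m\|_F^2
=(1+o(1))m^2\sigma^2+\Big\|\Sigma_m-\frac{\tr\Sigma_m}dI\Big\|_F^2 .
\]
Summing over $m$ with weights $\pi_m$ completes the proof.
\end{proof}

\end{document}
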